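\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Lm}{\mathcal L}
\newcommand{\Nn}{\mathcal N}
\newcommand{\xh}{\widehat x}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\title{Fundamental Limits and Optimal Designs for Ridge-Regularized\\ Empirical Risk Minimization with Deterministic Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Sharp limits for Empirical Risk Minimization (ERM) in high dimensions are known when the features come from special random ensembles. We determine them for a given deterministic design matrix. Apart from normalization, we assume only that no single sample has a large influence on the fitted value of another. Leverage scores may be large and unequal. For linear and binary models with a log-concave likelihood and an isotropic Gaussian signal, we express the smallest error of any estimator through a system with one equation per sample. Each equation involves a Gaussian-smoothed Fisher information. Convex ridge-regularized ERM attains this error if the loss of each sample is tuned to its leverage. As a special case, the limits known for Gaussian features hold for all isotropic features with concentrated quadratic forms. For linear models we then optimize over the whole class of designs. Direct sums of at most three tight frames are optimal. A single balanced frame, which is the classical choice, can be strictly suboptimal for every non-Gaussian log-concave noise. An example shows that the condition on the design cannot be dropped.
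\end{abstract}

\section{Introduction}

The classical theory of ERM accepts any design matrix in which every sample has small leverage \cite{Hub}. It gives the best error in terms of the Fisher information, and the best loss is the negative log-likelihood. The best design has orthogonal columns of equal norm, whatever the noise. When the dimension $n$ is proportional to the sample size $m$, leverage is no longer small and these answers change. For iid Gaussian features, Taheri, Pedarsani and Thrampoulidis \cite{TPT} bounded the error of convex ridge-regularized ERM (RERM) through the Fisher information of a smoothed noise variable, and proposed a matching loss. Their analysis depends on the distribution of the features throughout.

This paper asks: \emph{What is the smallest error for the design matrix that one actually has? Does convex RERM attain it, and with which loss? Which matrix should one choose?}

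Let $A\in\R^{m\times n}$ be deterministic, with rows $a_i^T$, and put $K=AA^T/n$. For a fixed design the error depends on the direction of the signal, so we average over it and take $x_0\sim\Nn(0,I_n/n)$. Given $x_0$ the responses are independent and follow one of two models.

\smallskip\noindent\emph{Linear models:} $y_i=a_i^Tx_0+z_i$, where the $z_i$ are iid copies of a variable $Z$.

\noindent\emph{Binary models:} $\Pro(y_i=y\mid x_0)=F(y\,a_i^Tx_0)$ for $y\in\{\pm1\}$.

\smallskip
The design enters through weighted ridge regression. For $w\in\R^m_{\ge0}$ and $W=\diag(w)$, let
\[
\Gamma(w)=\Big(I+\frac1nA^TWA\Big)^{-1},\qquad \Sigma(w)=\frac1nA\,\Gamma(w)A^T,\qquad t_i(w)=\frac1na_i^T\Gamma_{-i}(w)\,a_i ,
\]
where $\Gamma_{-i}$ is $\Gamma$ with $w_i$ set to zero. Thus $\Sigma W$ is the hat matrix, $t_i$ is a leave-one-out prediction variance, and $\Sigma_{ii}=t_i/(1+w_it_i)$. We call $w$ \emph{leverage-based} if it is obtained from $w=0$ by a fixed number of simultaneous updates $w_i\leftarrow\varphi(K_{ii},t_i(w))$. Each update may use its own continuous $\varphi\ge0$ on $\{(\kappa,t):0<t\le\kappa\}$, not depending on $m$.

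\begin{ass}[High-dimensional asymptotics]\label{a1}
$m/n\to\delta\in(0,\infty)$, and $\|K\|\le B$ and $\min_iK_{ii}\ge1/B$ for a constant $B$.
\end{ass}
\begin{ass}[Incoherence]\label{a2}
$\sum_{i\ne j}\Sigma(w)_{ij}^4=o(m)$ for every leverage-based $w$.
\end{ass}
\begin{ass}[Log-concave likelihood]\label{a3}
$Z$ has mean zero and a log-concave density. The link $F$ is log-concave, nondecreasing and nonconstant, with $F(u)+F(-u)=1$.
\end{ass}

Assumption \ref{a2} says that $\max_{j\ne i}|\Sigma_{ij}|\to0$, at any rate, for all but $o(m)$ rows $i$. It is the classical requirement of a small hat matrix, with the diagonal exempted. Assumption \ref{a3} covers Laplace, exponential and uniform noise, and the Logistic, Probit and Signed models.

\medskip\noindent\textbf{Overview of Contributions.}

\smallskip\noindent$\bullet$ We find the optimal error over all estimators for every incoherent design. We also construct convex losses, one per sample, with which RERM attains it; see Theorems \ref{lin} and \ref{bin}.

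\smallskip\noindent$\bullet$ We deduce that the bounds of \cite{TPT} are exact far beyond Gaussian features; see Corollaries \ref{univ} and \ref{univbin}.

\smallskip\noindent$\bullet$ For linear models we find the optimal incoherent design; see Theorem \ref{design}. It depends on the shape of the noise (Corollary \ref{unbal}). Without incoherence both the error formula and the design bound can fail (Proposition \ref{counter}).

\subsection{Prior Work}
For Gaussian features, optimal losses were derived in \cite{BBEY,AG,TPT} and the Bayes error in \cite{BKMMZ}. Our loss has the form found in \cite{BBEY,AG,TPT}, with a smoothing level that now varies between samples. For rotationally invariant random designs there are error formulas for convex estimators \cite{GAK}, a Bayes formula under a high-temperature condition \cite{LFSW}, limits for convex penalties \cite{TYR}, and comparisons between spectra \cite{MXM}. The survey \cite{Survey} lists going beyond Gaussian designs among the main open directions.

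Closest to this paper are the universality theorems of \cite{DLS,DSL,WZF} for message passing and regularized least-squares. They use random signs or permutations, and asymptotically equal leverage scores. They also need off-diagonal entries of nearly the smallest possible order, $m^{-1/2+\eps}$. First-order methods for certain deterministic matrices are analyzed in \cite{GJKP}. These works do not determine the optimal error over all estimators. For fixed designs, \cite{LBE} proves asymptotic normality of M-estimates, but gives no formula for their variance.

Several ingredients are borrowed. Our equations are a noise-averaged form of the adaptive TAP and expectation-consistent approximations \cite{OW}. Our iteration is a sample-wise version of OAMP/VAMP \cite{MP,RSF}. The second-order Poincar\'e inequality \cite{Cha} was brought to regression in \cite{LBE}. The lower bound uses an area argument as in \cite{MMU,MT}. The main new step is a state evolution for deterministic matrices under Assumption \ref{a2} alone (Appendix \ref{B}).

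\smallskip\noindent\textbf{Notation.} $G$ is a standard Gaussian independent of everything else. $\Ic(\cdot)$ is Fisher information and $h(\cdot)$ is differential entropy. The Moreau envelope is $\mathcal M_f(u;t)=\inf_v\{f(v)+(u-v)^2/(2t)\}$. The norm $\|\cdot\|$ is Euclidean or operator, and $\mathcal W_2$ is the Wasserstein distance. Constants $C$ do not depend on $m$ or on the sample index.

\section{Linear Models}

\subsection{A System of Equations for the Design}
Let $p_t$ be the density of $V_t=Z+\sqrt t\,G$, and define
\[
J(t)=t\,\Ic(V_t),\qquad \sigma^2(t)=\frac1{\Ic(V_t)}-t .
\]
Consider the $m$ equations
\begin{equation}\label{sys}
w_i=1\big/\sigma^2\big(t_i(w)\big),\qquad i\in[m].
\end{equation}
By Lemma \ref{fp} they have a unique solution $w^\star$, and iterating them from $w=0$ converges geometrically. Put $t_i^\star=t_i(w^\star)$ and
\begin{equation}\label{alpha}
\alpha_A^2:=\frac1n\tr\Gamma(w^\star)=1-\frac1n\sum_{i}J(t_i^\star).
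\end{equation}
This is the Bayes error that the design would have under Gaussian noise with variances $\sigma^2(t_i^\star)$.

\subsection{Fundamental Limits and Optimal Tuning}

\begin{thm}[Optimal error and optimal tuning]\label{lin}
Let Assumptions \ref{a1}--\ref{a3} hold.

\noindent(a) The infimum of $\E\|\xh-x_0\|^2$ over all estimators is $\alpha_A^2+o(1)$.

\noindent(b) The losses $\Lm_i(u):=-\mathcal M_{\log p_{t_i^\star}}(u;t_i^\star)\in\R\cup\{+\infty\}$ are convex. With $\lambda=n/m$, let
\begin{equation}\label{rerm}
\xh_\star=\arg\min_x\ \frac1m\sum_i\Lm_i(y_i-a_i^Tx)+\frac\lambda2\|x\|^2 .
\end{equation}
Then $\E\|\xh_\star-\E[x_0|y]\|^2\to0$, and $\|\xh_\star-x_0\|^2-\alpha_A^2\to0$ in probability. For deterministic $Q$ with $\|Q\|=O(1)$,
\[
\E\,(\xh_\star-x_0)^TQ(\xh_\star-x_0)=\frac1n\tr\big(Q\,\Gamma(w^\star)\big)+o(1).
\]
(c) With $H_i(t)=h(V_t)-h(Z)$, the mutual information is
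\[
I(x_0;y)=-\frac12\log\det\Gamma(w^\star)+\sum_i\Big[H_i(t_i^\star)-\frac12\log(1+w_i^\star t_i^\star)\Big]+o(m).
\]
\end{thm}

The proof is in Appendices \ref{B} and \ref{C}. The other results of this section are proved in Appendix \ref{D}. We first give two families of incoherent designs.

\begin{propo}[Incoherent designs]\label{ex}
(a) Let Assumption \ref{a1} hold. Suppose that for each constant $u\ge0$ there are scalars $b_m$ with $\sum_{i,j}(\Sigma(u\mathbf 1)-b_mI)_{ij}^4=o(m)$. Then Assumption \ref{a2} holds. It also holds for direct sums of a fixed number of such designs.

\noindent(b) Suppose the rows are random and independent, and Assumption \ref{a1} holds with probability tending to one. Suppose there are deterministic matrices $S_i$, with $\|S_i\|\le B$, such that for all $\eps>0$
\begin{equation}\label{qf}
\max_i\sup_{\|Q\|\le1}\Pro\big(|a_i^TQa_i-\tr(S_iQ)|>\eps n\big)\to0 .
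\end{equation}
Then Assumption \ref{a2} holds in probability. Hence our theorems apply conditionally on $A$, with errors that vanish in probability.
\end{propo}

Part (a) includes equiangular tight frames. It also includes direct sums of many copies of one such frame, whose size may grow arbitrarily slowly. For $S_i=I$, \eqref{qf} is the standard condition for the Marchenko--Pastur law \cite{Yas}. It assumes neither independent coordinates nor Gaussian projections.

\begin{cor}[Universality]\label{univ}
In Proposition \ref{ex}(b), let $S_i=I$. Then $\alpha_A^2$ converges in probability to the unique root of $t+\delta J(t)=1$. This root is the bound $\alpha_\star^2$ of \cite[Thm.~2.1]{TPT}.
\end{cor}

\subsection{The Sub-optimality Gap of Least-Squares}
Put $h_A(v)=\frac1n\tr\Gamma(v^{-1}\mathbf 1)$. Optimally tuned ridge regression has error $h_A(\Var Z)$. The Bayesian Cram\'er--Rao bound is $h_A(1/\Ic(Z))$.

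\begin{cor}\label{rls}
Let Assumptions \ref{a1}--\ref{a3} hold and $\Ic(Z)<\infty$. Then $h_A(1/\Ic(Z))\le\alpha_A^2\le h_A(\Var Z)$. If $Z$ is not Gaussian, both gaps are bounded away from zero.
\end{cor}

So under non-Gaussian noise, no incoherent design makes ridge regression optimal or the Cram\'er--Rao bound attainable.

\subsection{Optimal Designs}
A \emph{balanced frame of type $(\rho,\kappa)$}, with $0<\rho\le1$ and $\kappa>0$, is a block of rows whose part of $K$ is $(\kappa/\rho)P$. Here $P$ is an orthogonal projection with $\max_{i,j}|(P-\rho I)_{ij}|\to0$. A Haar-random projection has this property with high probability. Such a block uses $\rho$ columns and energy $\kappa$ per row. Let $\tau(\rho,\kappa)\in(0,\kappa]$ be the unique root of
\begin{equation}\label{tau}
\sigma^2(\tau)\Big(\frac1\tau-\frac1\kappa\Big)=\frac1\rho-1 .
\end{equation}
Taking the supremum over probability vectors $\pi$ and types $(\rho_j,\kappa_j)$, define
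\[
\overline J(\rho,\kappa)=\sup\Big\{\sum_{j=1}^3\pi_jJ\big(\tau(\rho_j,\kappa_j)\big):\ \sum_j\pi_j\rho_j\le\rho,\ \sum_j\pi_j\kappa_j\le\kappa\Big\}.
\]

\begin{thm}[Optimal design]\label{design}
Let Assumption \ref{a3} hold and fix $\delta,\kappa>0$. Consider all estimators, and all designs that satisfy Assumptions \ref{a1}--\ref{a2} and $\tr K\le\kappa m$. The infimum of the limiting mean squared error is
\[
1-\delta\,\overline J(1/\delta,\kappa).
\]
It is approached by \eqref{rerm} on direct sums of at most three balanced frames, padded with zero columns.
\end{thm}

Gaussian features are never optimal. For $\kappa=1$ and $\rho=1/\delta\le1$, equation \eqref{tau} reads $\tau+(\delta-\tau)J(\tau)=1$. Hence $\tau>\alpha_\star^2$, and one frame has error $1-\delta J(\tau)<\alpha_\star^2$. For $\delta<1$, orthogonal rows give $1-\delta J(1)<\alpha_\star^2$. More unexpectedly, one frame is not always enough.

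\begin{cor}[Balance can be suboptimal]\label{unbal}
Let $Z$ be log-concave and not Gaussian. For all $\delta>1$ close enough to $1$, and then all large $\kappa$, a direct sum of two frames has strictly smaller limiting error than the balanced frame of type $(1/\delta,\kappa)$.
\end{cor}

The better design measures most coordinates once and spends all its spare samples on the rest. Finally, the restriction to incoherent designs is necessary.

\begin{propo}\label{counter}
Let $Z+1$ be standard exponential, let $\kappa=1$, and let $\delta$ be an integer. The design that repeats each row $\sqrt n\,e_j^T$ exactly $\delta$ times admits error at most $\delta^{-2}$. Yet every design with $\tr K\le m$ has $\alpha_A^2\ge(1-o(1))(c_0\delta)^{-2}$ as $\delta\to\infty$, for an absolute constant $c_0<1$.
\end{propo}

\section{Binary Models}

Let $F_t(u)=\E F(u+\sqrt tG)$. For $0<t\le\kappa$ and $\omega\sim\Nn(0,\kappa-t)$, define $J_\kappa(t)=2t\,\E[F_t'(\omega)^2/F_t(\omega)]$. Write $J_i=J_{K_{ii}}$. The system \eqref{sys} becomes
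\begin{equation}\label{sysbin}
w_i\,\Sigma(w)_{ii}=J_i\big(t_i(w)\big),\qquad i\in[m].
\end{equation}
It again has a unique solution $w^\star$. Put $t_i^\star=t_i(w^\star)$ and $\alpha_A^2=\frac1n\tr\Gamma(w^\star)$. Let $\mathrm{corr}(x,x_0)=x^Tx_0/(\|x\|\|x_0\|)$.

\begin{thm}[Optimal error and optimal tuning]\label{bin}
Under Assumptions \ref{a1}--\ref{a3}, Theorem \ref{lin} holds for binary models with two changes. The $i$th loss in \eqref{rerm} is $-\mathcal M_{\log F_{t_i^\star}}(y_ia_i^Tx;t_i^\star)$, and $H_i(t)=\int_0^tJ_i(v)\,dv/(2v)$. Moreover, every estimator satisfies $\E\,\mathrm{corr}(\xh,x_0)\le\sqrt{1-\alpha_A^2}+o(1)$, and $\mathrm{corr}(\xh_\star,x_0)-\sqrt{1-\alpha_A^2}\to0$ in probability.
\end{thm}

\begin{cor}[Universality]\label{univbin}
In Proposition \ref{ex}(b), let $S_i=I$. Then the optimal correlation converges in probability to $(1+\sigma_\star^2)^{-1/2}$, where $\sigma_\star$ is the bound of \cite[Thm.~3.2]{TPT}.
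\end{cor}

\section{Conclusion and Future Work}
For an incoherent design, each sample is worth a Gaussian observation whose precision is determined by its leverage. This yields the optimal error, the optimal losses and, in linear models, the optimal design. We have not treated likelihoods that are not log-concave, for which \eqref{sys} can have several solutions, or non-Gaussian signals. The best design among all matrices also remains open. The example in Proposition \ref{counter} uses skewed noise, and we do not know whether coherent designs can help under symmetric noise.

\begin{thebibliography}{99}\small
\bibitem{AG} M. Advani, S. Ganguli. An equivalence between high dimensional Bayes optimal inference and M-estimation. NeurIPS, 2016.
\bibitem{BKMMZ} J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. PNAS, 2019.
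\bibitem{BBEY} D. Bean, P. Bickel, N. El Karoui, B. Yu. Optimal M-estimation in high-dimensional regression. PNAS, 2013.
\bibitem{Cha} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. Probab. Theory Relat. Fields, 2009.
\bibitem{DLS} R. Dudeja, Y. Lu, S. Sen. Universality of approximate message passing with semirandom matrices. Ann. Probab., 2023.
\bibitem{DSL} R. Dudeja, S. Sen, Y. Lu. Spectral universality in regularized linear regression with nearly deterministic sensing matrices. IEEE Trans. Inf. Theory, 2024.
\bibitem{GAK} C. Gerbelot, A. Abbara, F. Krzakala. Asymptotic errors for teacher-student convex generalized linear models. arXiv:2006.06581.
\bibitem{GJKP} N. Gorini, C. Jones, D. Kunisky, L. Pesenti. Universality of first-order methods on random and deterministic matrices. Preprint, 2026.
\bibitem{GSV} D. Guo, S. Shamai, S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.
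\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai, S. Verd\'u. Estimation in Gaussian noise: properties of the minimum mean-square error. IEEE Trans. Inf. Theory, 2011.
\bibitem{Hub} P. Huber. Robust regression: asymptotics, conjectures and Monte Carlo. Ann. Statist., 1973.
\bibitem{LBE} L. Lei, P. Bickel, N. El Karoui. Asymptotics for high dimensional regression M-estimates: fixed design results. Probab. Theory Relat. Fields, 2018.
\bibitem{LFSW} Y. Li, Z. Fan, S. Sen, Y. Wu. Random linear estimation with rotationally-invariant designs: asymptotics at high temperature. IEEE Trans. Inf. Theory, 2024.
\bibitem{MP} J. Ma, L. Ping. Orthogonal AMP. IEEE Access, 2017.
\bibitem{MXM} J. Ma, J. Xu, A. Maleki. Towards designing optimal sensing matrices for generalized linear inverse problems. IEEE Trans. Inf. Theory, 2024.
\bibitem{Survey} A. Maleki et al. High-dimensional statistics: reflections on progress and open problems. arXiv:2605.05076.
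\bibitem{MMU} C. M\'easson, A. Montanari, R. Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. IEEE Trans. Inf. Theory, 2008.
\bibitem{MT} A. Montanari, D. Tse. Analysis of belief propagation for non-linear problems: the example of CDMA. IEEE ITW, 2006.
\bibitem{OW} M. Opper, O. Winther. Expectation consistent approximate inference. JMLR, 2005.
\bibitem{RSF} S. Rangan, P. Schniter, A. Fletcher. Vector approximate message passing. IEEE Trans. Inf. Theory, 2019.
\bibitem{TPT} H. Taheri, R. Pedarsani, C. Thrampoulidis. Fundamental limits of ridge-regularized empirical risk minimization in high dimensions. arXiv:2006.08917.
\bibitem{TYR} B. Tan, A. Yang, C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.
\bibitem{WZF} T. Wang, X. Zhong, Z. Fan. Universality of approximate message passing algorithms and tensor networks. Ann. Appl. Probab., 2024.
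\bibitem{Yas} P. Yaskov. Necessary and sufficient conditions for the Marchenko--Pastur theorem. Electron. Commun. Probab., 2016.
\end{thebibliography}

\appendix
\section{Useful Facts}

\subsection{On Gaussian Vectors}
Let $\xi$ be a standard Gaussian vector and $U=f(\xi)$ with $f$ smooth and Lipschitz. The Poincar\'e inequalities state that $\E|U-\E U|^q\le C\,\E\|\nabla f\|^q$ for $q=2,4$. By \cite[Thm.~2.2]{Cha},
\[
d_{\rm TV}\big(U,\Nn(\E U,\Var U)\big)\le\frac{2\sqrt5}{\Var U}\,\big(\E\|\nabla f\|^4\big)^{1/4}\big(\E\|\nabla^2f\|^4\big)^{1/4}.
\]
Call a sequence of such variables \emph{flat} if the means and Lipschitz constants are bounded and $\E\|\nabla^2f\|^4\to0$. Then \emph{any fixed number of flat variables is asymptotically jointly Gaussian}: the $\mathcal W_2$ distance to the Gaussian law with the same mean and covariance tends to zero. To see this, pass to a subsequence on which means and covariances converge, and use Cram\'er--Wold and the bound on fourth moments.

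Next, let $X$ have finite fourth moment and let $Y=\sqrt\gamma X+\xi$. By \cite{GSV,GWSV},
\begin{equation}\label{immse}
\frac d{d\gamma}I(X;Y)=\frac12\E\|X-\E[X|Y]\|^2,\qquad \frac d{d\gamma}\E\Var(X|Y)=-\E\big[\Var(X|Y)^2\big],
\end{equation}
the second for scalar $X$.

\subsection{On the Scalar Model}
We treat both models together. Let $p(y|s)$ be the likelihood, and put
\[
p_t(y|\omega)=\E\,p(y|\omega+\sqrt tG),\qquad g_t(y,\omega)=\partial_\omega\log p_t(y|\omega).
\]
The \emph{scalar model} with parameters $0<t\le\kappa$ is $\omega\sim\Nn(0,\kappa-t)$, $s=\omega+\sqrt tG$, $y\sim p(\cdot|s)$. Let $J_\kappa(t)=t\,\E g_t^2$ and $H_\kappa(t)=I(s;y|\omega)$. A subscript $i$ means $\kappa=K_{ii}$. These agree with the earlier definitions, by (c) below in the case of $H_i$ for binary models. In linear models \eqref{sysbin} is equivalent to \eqref{sys}. Differentiation gives
\begin{equation}\label{tweedie}
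\E[s|y,\omega]=\omega+tg_t,\qquad \mathsf v:=\Var(s|y,\omega)=t+t^2\partial_\omega g_t,\qquad \E\mathsf v=t(1-J_\kappa(t)).
\end{equation}

\begin{lem}\label{scalar}
(a) $-1/t<\partial_\omega g_t\le0$. The function $g$ is continuous in $(t,y,\omega)$. Locally uniformly in $t$, we have $|g_t|\le C(1+|y|+|\omega|)$ and $|\log p_t|\le C(1+y^2+\omega^2)$.

\noindent(b) $J_\kappa(t)\in(0,1)$ is jointly continuous and $C^1$ in $t$, and $0<tJ_\kappa'\le J_\kappa(1-J_\kappa)$.

\noindent(c) $H_\kappa'(t)=J_\kappa(t)/(2t)$ and $H_\kappa(0+)=0$. Also $J_\kappa(t)\le Ct^{1/4}$ for $\kappa\ge1/B$.
\end{lem}
\begin{proof}
(a) Convolution preserves log-concavity, and $\mathsf v>0$. The growth bounds follow by integrating in $\omega$, starting from $\omega=y$ in linear models and from $\omega=0$ in binary ones.

(b) The score is not almost surely zero and $\mathsf v>0$, so $0<J_\kappa<1$. Continuity follows from (a). Observing $\omega$ amounts to observing $s$ in Gaussian noise of precision $1/t-1/\kappa$. Apply \eqref{immse} conditionally on $y$. With $u=\mathsf v/t\in(0,1]$, this gives $tJ_\kappa'=\E[u(1-u)]$. Now use $\E u=1-J_\kappa$ and Jensen's inequality.

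(c) We have $H_\kappa=I(s;y)+I(s;\omega|y)-I(s;\omega)$, so \eqref{immse} gives the derivative. Also $H_\kappa=I(s;y)-I(\omega;y)$ with $I(s;y)<\infty$. Lower semicontinuity of mutual information then gives $H_\kappa(0+)=0$. Finally, let $\widehat G=\sqrt tg_t=\E[G|y,\omega]$. Then $J_\kappa=\E\widehat G^2\le(\E|\widehat G|\,\E|G|^3)^{1/2}$. In linear models $\E|g_t|=\int|p_t'|\le2\sup p_Z$, by unimodality. In binary models $\E|g_t|=2\E F_t'(\omega)\le2/\sqrt{2\pi\kappa}$.
\end{proof}

\subsection{On the System of Equations}
We need a two-parameter version of the system. For $c,\theta\in(0,1]$, define
\[
T(w)_i=\mathsf w_i\big(c\,t_i(cw)\big),\qquad \mathsf w_i(t)=\frac{\theta J_i(t)}{t\,(1-\theta J_i(t))}.
\]
For $c=\theta=1$, the equation $w=T(w)$ is \eqref{sysbin}.

\begin{lem}\label{fp}
Let Assumptions \ref{a1} and \ref{a3} hold, and fix $c,\theta$. The map $T$ has a unique fixed point, which is a $C^1$ function of $(c,\theta)$. The entries of $w^k=T^k(0)$, $k\ge1$, lie in a compact subset of $(0,\infty)$ independent of $m$ and $k$. These iterates converge geometrically in $\ell_\infty$, uniformly in $m$. At the fixed point, $cw$ is nondecreasing in $c$.
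\end{lem}
\begin{proof}
Lemma \ref{scalar}(b) gives $-1\le d\log\mathsf w_i/d\log t\le0$. If $\|w\|_\infty\le b$, then
\begin{equation}\label{trange}
\frac{c}{B(1+Bcb)}\le c\,t_i(cw)\le cK_{ii}.
\end{equation}
Since $J_i(t)\le Ct^{1/4}$, for all large $b$ the map $T$ sends $[0,b]^m$ into $[b_0,b]^m$, with $b_0>0$. All derivatives $\partial t_i/\partial w_j$ are nonpositive, and
\[
\sum_j\Big|\frac{\partial\log t_i}{\partial\log w_j}\Big|=\frac{a_i^T(\Gamma_{-i}-\Gamma_{-i}^2)a_i}{a_i^T\Gamma_{-i}a_i}\le1-\frac1{1+Bb}.
\]
So $T$ is an order-preserving contraction for the $\ell_\infty$ distance between logarithms. As $b$ can be arbitrarily large, the fixed point is unique. The implicit function theorem gives its smoothness. Finally, $v=cw$ solves $v_i=c\,\mathsf w_i(c\,t_i(v))$. The right side is nondecreasing in $c$ and in $v$, which gives the last claim.
\end{proof}

\section{Asymptotics for Deterministic Designs}\label{B}

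Fix $c,\theta\in(0,1]$. Write $x_0=x'+x''$, with independent Gaussian terms of covariances $(1-c)I/n$ and $cI/n$. The observer receives $x'$, iid Bernoulli$(\theta)$ variables $\chi_i$, and those $y_i$ for which $\chi_i=1$. The original problem is $c=\theta=1$. Put $s=Ax_0$ and $\mu=Ax'$.

We generate everything from one standard Gaussian vector $\xi=(\xi_0,\zeta_1,\dots,\zeta_m)$. Here $(x',x'')$ is linear in $\xi_0\in\R^{2n}$, and $\zeta_i\in\R^2$. By the quantile transform, $(y_i,\chi_i)$ is an almost everywhere continuous function of $(s_i,\zeta_i)$, with $|y_i|\le C(1+|s_i|+\|\zeta_i\|^2)$. Let $\mathsf P_i(t)$ be the Gaussian law of $(s,\omega,\zeta)$, where $(s,\omega)$ follows the scalar model with parameters $(K_{ii},t)$ and $\zeta$ is independent.

Given weights $w$, abbreviate $t_i=c\,t_i(cw)$ and $\Sigma=c\,\Sigma(cw)$. For $r\in\R^m$ define
\begin{equation}\label{maps}
\xh=x'+\frac cn\Gamma(cw)A^TW(r-\mu),\qquad \omega=\mu+M(r-\mu),\qquad M_{ij}=(1+w_it_i)\Sigma_{ij}w_j\mathbf 1_{i\ne j}.
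\end{equation}
With $\widehat s=A\xh$, these satisfy
\begin{equation}\label{loo}
(1+w_it_i)\,\widehat s_i=\omega_i+w_it_ir_i .
\end{equation}

In the \emph{Gaussian surrogate}, $r=s+\eta$ with independent noise $\eta\sim\Nn(0,W^{-1})$. There $\xh$ is the posterior mean, with error covariance $\frac cn\Gamma(cw)$. By \eqref{loo}, $\omega_i$ is the posterior mean of $s_i$ without $r_i$, so $(s_i,\omega_i)$ follows the scalar model with parameters $(K_{ii},t_i)$. Also $\Cov(\widehat s)=\Cov(s,\widehat s)=K-\Sigma$ and $\Cov(\widehat s,\eta)=\Sigma$. Hence, in the surrogate with bounded weights,
\begin{equation}\label{off}
\big\|\Cov\big((s_i,\omega_i),(s_j,\omega_j)\big)\big\|\le C(|K_{ij}|+|\Sigma_{ij}|),\qquad i\ne j .
\end{equation}

\begin{propo}\label{se}
Let Assumptions \ref{a1}--\ref{a3} hold and let $w$ be the fixed point of $T$. There is a function $r$ of the observations for which \eqref{maps} has the following properties.

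\noindent(i) For deterministic bounded $Q$, $\E(\xh-x_0)^TQ(\xh-x_0)=\frac cn\tr(Q\Gamma(cw))+o(1)$. The variances of $\|\xh\|$ and $\|\xh-x_0\|$ tend to zero.

\noindent(ii) $\sum_i\mathcal W_2^2\big(\mathrm{law}(s_i,\omega_i,\zeta_i),\mathsf P_i(t_i)\big)=o(m)$.
\end{propo}

Property (ii) has a consequence that we use repeatedly. Let $\phi(\kappa,t,\chi,y,s,\omega,\zeta)$ be continuous, with $|\phi|\le C(1+y^2+s^2+\omega^2)$ on the relevant compact range of $(\kappa,t)$. Then
\begin{equation}\label{test}
\sum_i\big|\E\phi(K_{ii},t_i,\chi_i,y_i,s_i,\omega_i,\zeta_i)-\E_{\mathsf P_i(t_i)}\phi\big|=o(m).
\end{equation}
Indeed, take any sequence of indices along which the distance in (ii) vanishes and $(K_{ii},t_i)$ converges. The summand tends to zero by the continuous mapping theorem and uniform integrability. The $o(m)$ remaining indices contribute $o(m)$, because each summand is at most $C(1+\mathcal W_2^2)$.

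\subsection{Products of Diffuse Matrices}
Call a sequence of $m\times m$ random matrices $N$ \emph{diffuse} if $\|N\|\le C$ and $\E\sum_{i,j}N_{ij}^4=o(m)$. The diagonal is included in this sum. If $cw$ is leverage-based, then $M$ in \eqref{maps} is diffuse.

\begin{lem}\label{prod}
Let $N_0,\dots,N_k$ be deterministic and diffuse. For $l\in[k]$ let $D_l=\diag(d_l(\xi))$, where $d_l$ is a smooth $C$-Lipschitz map into $[-C,C]^m$ with $\|\E d_l\|^2=o(m)$. Then $P=N_0D_1N_1\cdots D_kN_k$ is diffuse.
\end{lem}
\begin{proof}
We use induction on $k$. Centering the $d_l$ changes $P$ by $O(1)$ in operator norm and by $o(\sqrt m)$ in Frobenius norm. So assume $\E d_l=0$. Write $P=L_lD_lR_l$. The shorter products $L_l$ are diffuse. For deterministic vectors $u,v$, the chain rule gives
\begin{equation}\label{grad}
\|\nabla(u^TPv)\|^2\le C\sum_l\sum_j(L_l^Tu)_j^2\,(R_lv)_j^2 .
\end{equation}
Let $R^{\circ2}$ denote the entrywise square, so that $\|R^{\circ2}\|\le\|R\|^2$ by Schur's inequality. The Poincar\'e inequality with $q=4$ yields
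\[
\sum_{i,j}\E(P_{ij}-\E P_{ij})^4\le C\sum_l\E\|L_l^{\circ2}R_l^{\circ2}\|_F^2\le C\sum_l\E\|L_l^{\circ2}\|_F^2=o(m).
\]

It remains to show $\|\E P\|_F^2=o(m)$. Write $P=N_0D_1P'$. The squared norm of row $i$ of $\E[D_1P']$ is
\[
\sup_{\|v\|=1}\Cov(d_{1,i},e_i^TP'v)^2\le C\sup_{\|v\|=1}\Var(e_i^TP'v)\le C\sum_l\E\max_j(L_l')_{ij}^2 .
\]
Here we applied \eqref{grad} to $P'$, whose left factors are the $L_l'$. The sum is empty if $k=1$. By Cauchy--Schwarz, the total over $i$ is at most $C\sum_l(m\,\E\sum_{i,j}(L_l')_{ij}^4)^{1/2}=o(m)$.
\end{proof}

\subsection{State Evolution for Smooth Updates}
Let $w^k=T^k(0)$, with associated $t_i^k$ and $M^k$. Each $cw^k$ is leverage-based. Let $f_i^k(s,\omega,\zeta)$ be smooth functions whose first and second derivatives are bounded uniformly in $i$ and $m$. Assume that, under $\mathsf P_i(t_i^k)$,
\begin{equation}\label{mom}
\E f_i^k=\E\,\partial_sf_i^k=\E\,\partial_\omega f_i^k=0,\qquad \E(f_i^k)^2=1/w_i^{k+1}.
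\end{equation}
Starting from $\omega^0=\mu$, define
\begin{equation}\label{iter}
X_i^k=(s_i,\omega_i^k,\zeta_i),\qquad \eta_i^{k+1}=f_i^k(X_i^k),\qquad r^{k+1}=s+\eta^{k+1},\qquad \omega^{k+1}=\mu+M^{k+1}(r^{k+1}-\mu).
\end{equation}

\begin{lem}\label{smooth}
For each fixed $k\ge1$, the pair $(w^k,r^k)$ has properties (i) and (ii).
\end{lem}
\begin{proof}
The vectors $s,\omega^k,\eta^k\in\R^m$ are $O(1)$-Lipschitz functions of $\xi$. Their covariance matrices therefore have bounded operator norm. We prove the following statement by induction.

\smallskip\noindent$(\mathrm H_k)$\quad $\|\E\omega^k\|^2=o(m)$. There is a set of $m-o(m)$ \emph{good} indices such that, uniformly over good $i\neq j$, the variable $\omega_i^k$ is flat and the law of $(X_i^k,X_j^k)$ is within $o(1)$ of $\mathsf P_i(t_i^k)\otimes\mathsf P_j(t_j^k)$ in $\mathcal W_2$.

\smallskip
For $k=0$ all variables are linear in $\xi$, and the claim follows from Assumption \ref{a2} with $w=0$. Now assume $(\mathrm H_0),\dots,(\mathrm H_k)$ and write $\eta=\eta^{k+1}$.

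\emph{Step 1: diffuse images of $\eta$ are flat.} Let $N$ be any deterministic diffuse matrix, and put $u=N(\eta-\E\eta)$. Let $D^l=\diag(\partial_\omega f_j^l(X_j^l))$. By $(\mathrm H_l)$ and \eqref{mom}, it satisfies the hypotheses of Lemma \ref{prod}. So the matrices
\[
P^{k+1}=N,\qquad P^l=P^{l+1}D^lM^l\quad(1\le l\le k)
\]
are diffuse. The only nonlinear operations in \eqref{iter} are the $f_j^l$. Hence
\[
\nabla^2u_i=\sum_{l=0}^k\sum_jP^{l+1}_{ij}\,(\nabla X_j^l)^T\,\nabla^2f_j^l\,\nabla X_j^l,\qquad \frac{\partial u_i}{\partial\zeta_j}=\sum_{l=0}^kP_{ij}^{l+1}\,\partial_\zeta f_j^l .
\]
We have $\sum_j\|\nabla X_j^l\,v\|^2\le C\|v\|^2$, and so $\|\nabla^2u_i\|\le C\sum_l\max_j|P_{ij}^{l+1}|$. Also $\Cov(u_i,\zeta_j)=\E\,\partial u_i/\partial\zeta_j$, by Gaussian integration by parts. Thus, for all but $o(m)$ indices $i$, the variable $u_i$ is flat and $\max_j\|\Cov(u_i,\zeta_j)\|\to0$.

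\emph{Step 2: $\eta$ has the covariance of independent noise.} By $(\mathrm H_k)$ and \eqref{mom}, uniformly over good $i\ne j$,
\[
\E\eta_i\to0,\qquad \Var\eta_i-1/w_i^{k+1}\to0,\qquad \Cov(\eta_i,\eta_j)\to0 .
\]
For every $i$ we have $|\E\eta_i|\le C(1+|\E\omega_i^k|)$. Hence $\|\E\eta\|^2=o(m)$.

Let $N$ be the off-diagonal part of $\Cov(\eta)$. It has bounded operator norm, and its entries vanish uniformly outside $o(m)$ rows and columns. So $N$ is diffuse, and Step 1 applies to it. Let $N'=\Cov(\eta,\xi_0)$ and put
\[
u=N(\eta-\E\eta)+N'\xi_0,\qquad\text{so that}\qquad \sum_i\Cov(\eta_i,u_i)=\|N\|_F^2+\|N'\|_F^2 .
\]
For all but $o(m)$ indices, $(u_i,X_i^k)$ is asymptotically jointly Gaussian, with $\Cov(u_i,\zeta_i)\to0$. Integration by parts under the limiting Gaussian law gives
\[
\Cov(\eta_i,u_i)=\Cov(u_i,s_i)\,\E_{\mathsf P_i}\partial_sf_i^k+\Cov(u_i,\omega_i^k)\,\E_{\mathsf P_i}\partial_\omega f_i^k+o(1)=o(1).
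\]
The remaining terms are bounded. Therefore $\|N\|_F^2+\|N'\|_F^2=o(m)$.

\emph{Step 3: conclusion.} By Step 2, the mean and covariance of $(\xi_0,\eta)$ agree with those of the Gaussian surrogate with weights $w^{k+1}$, up to $o(\sqrt m)$ in Euclidean and Frobenius norm. The same holds for the bounded linear images $(s,\omega^{k+1})$ and $\sqrt n(\xh-x_0)$. This gives the first claim in (i). The Poincar\'e inequality gives the second.

Moreover, all but $o(m)$ rows of the covariance error have norm $o(1)$. Combine this with \eqref{off}, Assumption \ref{a2}, and Step 1 for $N=M^{k+1}$. After $o(m)$ indices are discarded, the coordinates of $(X_i^{k+1},X_j^{k+1})$ are flat and have the required means and covariances up to $o(1)$. This proves $(\mathrm H_{k+1})$. Property (ii) follows, because a bad index contributes at most $C(1+|\E\omega_i^{k+1}|^2)$.
\end{proof}

\subsection{Proof of Proposition \ref{se}}
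Run \eqref{iter} with
\[
f_i^k(s,\omega,\zeta)=\frac{t\,\chi\,g_t(y,\omega)}{\theta J_i(t)}-(s-\omega),\qquad t=t_i^k .
\]
The term $s$ cancels in $r^{k+1}$, so $r^{k+1}$ is a function of the observations. Under $\mathsf P_i(t)$ we have $\E[g_t|\omega]=0$, and $\E[g_t(s-\omega)]=J_i(t)$ by \eqref{tweedie}. Hence $f_i^k$ is orthogonal to $1$, $s$ and $\omega$. Its second moment is $t/(\theta J_i)-t=1/w_i^{k+1}$. It is uniformly Lipschitz in $\omega$, but it need not be smooth in $(s,\zeta)$.

Fix $k$ and a small $\eps>0$. Cut off each $f_i^l$, $l<k$, outside a large ball, and mollify it. This gives approximations within $\eps$ in $L^2(\mathsf P_i(t_i^l))$. One radius and one mollifier work for all $i$ and $m$. Indeed, $(K_{ii},t_i^l)$ ranges over a compact set, and along convergent parameters we can use almost everywhere continuity and dominated convergence.

From each approximation $f$ subtract $\E f+s\,\E\partial_sf+\omega\,\E\partial_\omega f$. By Gaussian integration by parts this is the projection of $f$ on the span of $1,s,\omega$, so it has norm at most $\eps$. Then rescale by a factor $1+O(\eps)$. The resulting functions $\tilde f_i^l$ satisfy \eqref{mom} and are within $C\eps$ of $f_i^l$. They depend continuously on the parameters.

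Mark the iterates driven by $\tilde f$ with tildes. Lemma \ref{smooth} applies to them. The Lipschitz property of $f$ in $\omega$, and \eqref{test} applied to $(f-\tilde f)^2$, give
\[
\E\|\eta^{l+1}-\tilde\eta^{l+1}\|^2\le C\,\E\|\omega^l-\tilde\omega^l\|^2+C\eps^2m+o(m),
\]
with $C$ independent of $\eps$. By induction, $\E\|r^k-\tilde r^k\|^2\le C_k\eps^2m+o(m)$. Letting $\eps\to0$ proves (i) and (ii) for $(w^k,r^k)$. It also shows that $\limsup_m\E\|r^k\|^2/m$ is bounded uniformly in $k$.

Finally, take $r=r^k$ with $k\to\infty$ slowly enough in $m$. By Lemma \ref{fp}, $\|w^k-w\|_\infty\to0$. So replacing $w^k$ by $w$ in \eqref{maps} preserves (i) and (ii). \qed

\section{Fundamental Limits: Proofs of Theorems \ref{lin} and \ref{bin}}\label{C}

\subsection{The Optimal Error and the Mutual Information}
The estimators of Proposition \ref{se} bound the mutual information from above when we vary $\theta$, and from below when we vary $c$. The two bounds agree, and this forces the estimators to be optimal.

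Let $\mathsf I(c,\theta)$ be the mutual information between $x_0$ and the observed responses, given $x'$ and $\chi$. At the fixed point $(w,t)$ for $(c,\theta)$, put
\[
\Psi(c,\theta)=-\frac12\log\det\Gamma(cw)+\sum_i\Big[\theta H_i(t_i)-\frac12\log(1+w_it_i)\Big].
\]
The right side is stationary in $w_i$, since $\Sigma_{ii}=t_i/(1+w_it_i)$. It is stationary in $t_i$, since $w_it_i/(1+w_it_i)=\theta J_i(t_i)$. Writing $\alpha^2(c)=\frac cn\tr\Gamma(cw)$ when $\theta=1$, we get
\begin{equation}\label{dpsi}
\partial_\theta\Psi=\sum_iH_i(t_i),\qquad \partial_c\Psi(c,1)=\frac n{2c^2}\big(c-\alpha^2(c)\big)=\frac1{2c}\sum_iJ_i(t_i)\le Cm\,c^{-3/4}.
\end{equation}
If $c\to0$ or $\theta\to0$, then $\max_iw_it_i\to0$. By \eqref{trange} with $b=\|w\|_\infty$, also $cw\to0$. Hence $\Psi\to0$.

\emph{Varying $\theta$.} Let $c=1$ and $\theta<1$. Write $Y^{-i}$ for the observations other than the $i$th. The information is multilinear in the individual observation probabilities, so
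\[
\partial_\theta\mathsf I=\sum_iI(s_i;y_i\mid Y^{-i})\le\sum_iI(s_i;y_i)\le Cm .
\]
On the event $\chi_i=0$, which is independent of $(s_i,y_i,Y^{-i})$, the predictor $\omega_i$ is a function of $Y^{-i}$. Entropy is at most cross-entropy, so
\[
\partial_\theta\mathsf I\le\sum_i\E\Big[\log p(y_i|s_i)-\frac{1-\chi_i}{1-\theta}\log p_{t_i}(y_i|\omega_i)\Big]=\sum_iH_i(t_i)+o(m),
\]
by \eqref{test}. Integrating in $\theta$ and using the reverse Fatou lemma,
\begin{equation}\label{upper}
\mathsf I(1,1)\le\Psi(1,1)+o(m).
\end{equation}

\emph{Varying $c$.} Let $\theta=1$ and $e(c)=\E\|x_0-\E[x_0|y,x']\|^2$. Observing $x'$ amounts to observing $\sqrt nx_0$ in Gaussian noise of precision $1/c-1$. Also $\mathsf I(c,1)=I(x_0;y)+I(x_0;x'|y)-I(x_0;x')$. So \eqref{immse} gives $\partial_c\mathsf I=\frac n{2c^2}(c-e(c))\ge0$. Put $\Delta(c)=(\alpha^2(c)-e(c))/c^2$. Since $\mathsf I\ge0$,
\[
\frac n2\int_0^1\Delta(c)\,dc\le\mathsf I(1,1)-\Psi(1,1).
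\]
By Proposition \ref{se}(i), $\liminf_m\Delta(c)\ge0$ for each $c$. By \eqref{dpsi}, $\Delta(c)\ge-Cc^{-3/4}$. So the negative part of $\Delta$ tends to zero in $L^1$. Together with \eqref{upper}, this proves part (c), and shows that $\int_0^1|\Delta|\to0$.

We have $e(1)\ge e(c)$, and $\alpha^2(c)\ge c\,\alpha_A^2$ by the last claim of Lemma \ref{fp}. Averaging over $c\in[1-\eps,1]$ gives $e(1)\ge(1-\eps)\alpha_A^2-o(1)$. Since also $e(1)\le\alpha_A^2+o(1)$, part (a) follows.

\subsection{The Optimal Loss}
In both models the proposed loss, as a function of the prediction $v$, is
\[
\ell_t(y,v)=\sup_\omega\Big\{-\log p_t(y|\omega)-\frac{(v-\omega)^2}{2t}\Big\}.
\]
Let $O_y$ be the interior of the interval on which $p(y|\cdot)>0$.

\begin{lem}\label{loss}
$\ell_t(y,\cdot)$ is convex and lower semicontinuous, and $\ell$ is continuous in $(t,y,v)$ on $\{v\in O_y\}$. The point $v=\omega+tg_t(y,\omega)$ lies in $O_y$, and there $\partial_v\ell_t=-g_t(y,\omega)$. In the scalar model, $\E[\ell_t(y,s)_+^2]$ is locally bounded in $(\kappa,t)$.
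\end{lem}
\begin{proof}
The expression in braces is strictly concave in $\omega$, with derivative $(v-\E[s|y,\omega])/t$. The map $\omega\mapsto\E[s|y,\omega]$ is the mean map of an exponential family with parameter space $\R$. It is therefore an increasing diffeomorphism onto $O_y$. This gives the continuity and the formula for $\partial_v\ell_t$, which is nondecreasing by Lemma \ref{scalar}(a). Outside $\overline{O_y}$ the supremum is infinite. The function $\ell_t+v^2/(2t)$ is a supremum of affine functions, so its values at the endpoints of $O_y$ are the limits from inside. Convexity and lower semicontinuity follow.

Let $d$ be the supremum of the radii $z\le1$ with $p(y|s\pm z)\ge p(y|s)/2$. By log-concavity the same lower bound holds on $(s-d,s+d)$. Integrating over this interval and using $\cosh\ge1$,
\[
p_t(y|\omega)\ge d\,p(y|s)\,(2\pi t)^{-1/2}e^{-1/(2t)}e^{-(s-\omega)^2/(2t)}.
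\]
Thus $\ell_t(y,s)\le-\log p(y|s)+\log(1/d)+C$. The first term has bounded second moment. For the second, unimodality of $p_Z$, or monotonicity of $F$, gives
\[
\Pro(d<z)\le2\sum_\pm\E\int|p(y|s\pm z)-p(y|s)|\,dy\le Cz .\qedhere
\]
\end{proof}

We now prove part (b). Take $c=\theta=1$ in Proposition \ref{se}. Let $\bar x=\E[x_0|y]$ and $\bar s=A\bar x$. By (i), part (a) and orthogonality, $\E\|\xh-\bar x\|^2\to0$. Then (i) with $Q=A^TA/n$ gives $\E\|\bar s-s\|^2=\tr\Sigma+o(m)$.

Put $\psi_i=g_{t_i}(y_i,\omega_i)$ and $v_i=\omega_i+t_i\psi_i$. By \eqref{test} and \eqref{tweedie},
\[
\E\|v-s\|^2=\sum_it_i(1-J_i(t_i))+o(m)=\tr\Sigma+o(m).
\]
Since $v$ is a function of $y$, orthogonality gives $\E\|v-\bar s\|^2=o(m)$. By \eqref{loo}, $\psi_i-w_i(r_i-\widehat s_i)=(v_i-\widehat s_i)/t_i$. Also $n\xh=A^TW(r-\widehat s)$. It follows that $\E\|\bar x-A^T\psi/n\|^2\to0$.

Write $\ell_i=\ell_{t_i}(y_i,\cdot)$. The estimator $\xh_\star$ minimizes the $n$-strongly convex function $R(x)=\sum_i\ell_i(a_i^Tx)+\frac n2\|x\|^2$. Replacing each $\ell_i$ by its tangent at $v_i$ bounds $\min R$ from below. This gives
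\[
\frac n2\|\bar x-\xh_\star\|^2\le R(\bar x)-\min R\le\sum_ib_i+\frac n2\|\bar x-A^T\psi/n\|^2,
\]
where $b_i=\ell_i(\bar s_i)-\ell_i(v_i)+\psi_i(\bar s_i-v_i)\ge0$.

Choose $i$ uniformly at random. The triple $(t_i,y_i,\omega_i)$ is tight, and $\bar s_i-v_i\to0$ in probability. So $b_i\to0$ in probability, by Lemma \ref{loss}. Since $-\ell_i(v_i)=\log p_{t_i}(y_i|\omega_i)+t_i\psi_i^2/2$, Jensen's inequality gives
\[
b_i\le\E[\ell_i(s_i)_+\mid y]+C(1+y_i^2+\omega_i^2+\bar s_i^2).
\]
The right side is uniformly integrable, by Lemma \ref{loss} and (ii). Hence $\sum_i\E b_i=o(m)$ and $\E\|\xh_\star-\bar x\|^2\to0$. The other claims in (b) now follow from (i).

For the correlation, note that $\|x_0\|\to1$ in $L^2$. Every estimator $u$ of unit norm has $\E u^Tx_0\le\E\|\bar x\|\le\sqrt{1-e(1)}$, which gives the upper bound. By (i), $\|\xh_\star\|^2$ concentrates at $\E\|\bar x\|^2=1-\alpha_A^2+o(1)$, which is bounded away from zero. Together with (b), this gives $\mathrm{corr}(\xh_\star,x_0)-\sqrt{1-\alpha_A^2}\to0$ in probability. \qed

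\section{Examples and Optimal Designs: Remaining Proofs}\label{D}

\subsection{Proof of Proposition \ref{ex}}
We have $\Sigma(w)-\Sigma(w')=\Sigma(w)(W'-W)\Sigma(w')$ and $1/t_i=1/\Sigma_{ii}-w_i$. So for bounded weights,
\begin{equation}\label{stab}
\|w-w'\|^2=o(m)\quad\Longrightarrow\quad\|\Sigma(w)-\Sigma(w')\|_F^2+\|t(w)-t(w')\|^2=o(m).
\end{equation}

(a) By \eqref{stab}, the hypothesis extends to bounded sequences $u=u_m$. By induction, every leverage-based $w$ is within $o(\sqrt m)$ of a constant vector. Then \eqref{stab} gives Assumption \ref{a2}. For direct sums, argue in each block.

(b) First let $w$ be deterministic and bounded. The matrix $\Gamma_{-i}$ is independent of $a_i$, so \eqref{qf} gives $t_i(w)=\frac1n\tr(S_i\Gamma_{-i})+o_P(1)$. Replacing one row changes the trace by $O(1)$. By the Efron--Stein inequality, $t_i(w)$ is therefore deterministic up to $o_P(1)$.

For $j\ne i$ put $q_j=\Gamma_{-i}a_j/\sqrt n$, so that $\Sigma_{ij}^2\le(a_i^Tq_j)^2/n$. With independent random signs $\epsilon_j$, let $Q=\sum_{j\ne i}\epsilon_jq_jq_j^T$. This matrix is independent of $a_i$. With high probability $\|Q\|\le B$, and $\tr(S_iQ)=O_P(\sqrt m)$. So \eqref{qf} gives $\sum_j\epsilon_j(a_i^Tq_j)^2/n\to0$ in probability. A sum with random signs is at least as large as its largest term, in absolute value, with probability at least $1/2$. Hence $\max_{j\ne i}|\Sigma_{ij}|\to0$ in probability, uniformly in $i$. Thus $\sum_{i\ne j}\Sigma_{ij}^4=o_P(m)$.

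By induction and \eqref{stab}, each leverage-based $w$ is within $o_P(\sqrt m)$ of a deterministic vector, which proves Assumption \ref{a2} in probability. It suffices to check that assumption for a countable dense family of functions $\varphi$. So every subsequence has a further subsequence along which Assumptions \ref{a1}--\ref{a2} hold almost surely. \qed

\subsection{Proof of Corollaries \ref{univ} and \ref{univbin}}
By Lemma \ref{fp}, $w^\star$ is a uniform limit of leverage-based weights. The preceding proof then gives $K_{ii}=1+o_P(1)$ and $t_i^\star=\alpha_A^2+o_P(1)$ for all but $o_P(m)$ indices. So $\alpha_A^2+\delta J(\alpha_A^2)\to1$, where $J$ is taken at $\kappa=1$. Since $J$ is increasing, $\alpha_A^2$ converges to the unique root.

In linear models, the constraint in \cite[Thm.~2.1]{TPT} is $\delta a^2\Ic=(1-z)^2+\delta\Ic z^2$ for some $z\in[0,1)$, where $\Ic=\Ic(V_{a^2})$. The minimum of the right side is $\delta\Ic/(1+\delta\Ic)$. So the smallest feasible $a$ solves $a^2+\delta J(a^2)=1$.

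In binary models, \cite[Thm.~3.2]{TPT} uses the variable $W_\sigma=\sigma G+ys$, with $s\sim\Nn(0,1)$. Put $t=\sigma^2/(1+\sigma^2)$. In the scalar model, $y\omega$ has the law of $(1-t)W_\sigma$. Its density is $2F_t$ times the $\Nn(0,1-t)$ density. Computing its Fisher information gives $J(t)=\sigma^2((1+\sigma^2)\Ic(W_\sigma)-1)$. The left side of the constraint in that theorem is quadratic in the auxiliary variable, and its minimum simplifies to $(1-t)/(\delta J(t))$. This equals $1$ exactly when $t+\delta J(t)=1$. \qed

\subsection{Proof of Corollary \ref{rls}}
The Stam and Cram\'er--Rao inequalities give $1/\Ic(Z)\le\sigma^2(t)\le\Var Z$, which proves the two bounds. Put $\gamma=1/t$ and $\mathsf v=\Var(Z|V_t)$. Then $\sigma^{-2}=1/\E\mathsf v-\gamma$, so \eqref{immse} gives
\begin{equation}\label{dsig}
\frac{d}{d\gamma}\sigma^{-2}=\frac{\Var\mathsf v}{(\E\mathsf v)^2}.
\end{equation}
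If this vanishes, then $\log p_t$ is quadratic by \eqref{tweedie}, and $Z$ is Gaussian. Otherwise $\sigma^2$ is strictly increasing. It is then separated from both bounds on the compact range of the $t_i^\star$. Finally, $-\frac d{du}\tr\Gamma(u\mathbf1)\ge\tr K/(1+Bu)^2$. \qed

\subsection{Proof of Theorem \ref{design}}
The left side of \eqref{tau} equals $(1/J(\tau)-1)(1-\tau/\kappa)$. It decreases strictly from $\infty$ to $0$ on $(0,\kappa]$, so the root is unique. For a fixed finite list of types, the problem defining $\overline J$ is a linear program in $\pi$ with three constraints. Allowing more than three types therefore does not change $\overline J$. In particular $\overline J$ is concave, and hence continuous, on $(0,\infty)^2$.

\emph{Lower bound.} Write $w=w^\star$ and $t=t^\star$, and let $S=W^{1/2}KW^{1/2}$. Let $\rho_i\in(0,1]$ be the diagonal entries of the projection on the range of $S$, so that $\sum_i\rho_i\le n$. We have $J(t_i)=w_i\Sigma_{ii}=[S(I+S)^{-1}]_{ii}$. The spectral measure of $S$ at $e_i$ has mass $\rho_i$ on $(0,\infty)$ and first moment $w_iK_{ii}$. Jensen's inequality for $u\mapsto u/(1+u)$ gives
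\begin{equation}\label{jensen}
\frac1{J(t_i)}\ge\frac1{\rho_i}+\frac{\sigma^2(t_i)}{K_{ii}} .
\end{equation}
Since $1/J(t)=1+\sigma^2(t)/t$, this says that $t_i\le\tau(\rho_i,K_{ii})$. As $J$ is increasing, $\sum_iJ(t_i)\le m\overline J(n/m,\kappa)$. Now apply \eqref{alpha} and Theorem \ref{lin}(a).

\emph{Attainment.} By continuity of $\overline J$, it suffices to treat mixtures that satisfy both constraints strictly. Give $\pi_jm+O(1)$ rows to a balanced frame of type $(\rho_j,\kappa_j)$, using disjoint sets of columns. This design is incoherent, by Proposition \ref{ex}(a). By the proof of that proposition and Lemma \ref{fp}, $w^\star$ is within $o(\sqrt m)$ of a vector that is constant on each block. For such weights each block of $S$ is a multiple of a projection, so Jensen's inequality is an equality. By \eqref{stab}, $t_i^\star\to\tau(\rho_j,\kappa_j)$ for all but $o(m)$ rows of block $j$. Theorem \ref{lin}(b) completes the proof. \qed

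\subsection{Proof of Corollary \ref{unbal}}
$J$ increases from $0$ to $1$. For $\rho<1$ put $\varsigma(\rho)=\sigma(J^{-1}(\rho))$, and put $\varsigma(1)=\sqrt{\Var Z}$. Let $f(\rho)=\rho\,\varsigma(\rho)$. As $\gamma\to0$ we have $\mathsf v\to\Var Z$ in $L^2$. So $\sigma^2\to\Var Z$ and the derivative \eqref{dsig} tends to zero, while $1-J=\gamma\E\mathsf v$. Hence
\[
f(1-\eps)=(1-\eps)\,\varsigma(1)+o(\eps).
\]

Equation \eqref{tau} can be written $\rho-J(\tau)=\rho J(\tau)\sigma^2(\tau)/\kappa$. So $\rho-J(\tau)\sim f(\rho)^2/\kappa$ as $\kappa\to\infty$. Consider a direct sum with $\sum_j\pi_j\rho_j=1/\delta$, and with energies $\kappa_j$ proportional to $f(\rho_j)$ and of mean $\kappa$. Its limiting error is
\[
\delta\sum_j\pi_j\big(\rho_j-J(\tau(\rho_j,\kappa_j))\big)\sim\frac\delta\kappa\Big(\sum_j\pi_jf(\rho_j)\Big)^2 .
\]
Let $1/\delta=1-\eps$. Put mass $2\eps$ on $\rho=1/2$ and mass $1-2\eps$ on $\rho=1$. Then
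\[
\sum_j\pi_jf(\rho_j)=(1-\eps)\varsigma(1)-\eps\big(\varsigma(1)-\varsigma(1/2)\big).
\]
For non-Gaussian $Z$ we have $\varsigma(1/2)<\varsigma(1)$. So this is less than $f(1-\eps)$ for small $\eps$. \qed

\subsection{Proof of Proposition \ref{counter}}
In the repeated design, estimate $\sqrt n\,x_{0,j}$ by the smallest of its $\delta$ responses, corrected for bias. The minimum of $\delta$ standard exponentials has variance $\delta^{-2}$, which proves the first claim.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Up to a shift, $p_t(v)=e^{t/2-v}\Phi((v-t)/\sqrt t)$. Therefore
\[
J(t)=\sqrt t\int e^{-t/2-\sqrt tu}\,\frac{\phi(u)^2}{\Phi(u)}\,du-t\sim c_0\sqrt t\quad(t\to0),\qquad c_0=\int\frac{\phi^2}{\Phi}=\E[G\log\Phi(G)].
\]
The variable $\log\Phi(G)$ has variance one and is not affine in $G$, so $c_0<1$. With $f$ as in the previous proof, $f(\rho)\sim\rho^{3/2}/c_0$ as $\rho\to0$.

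Write $u_i=J(t_i^\star)$, with $u_i=0$ for zero rows. By \eqref{jensen}, $\rho_i-u_i\ge f(u_i)^2/K_{ii}$ for the other rows. Summing over $i$ and using Cauchy--Schwarz,
\[
\alpha_A^2\ge\delta\Big(\frac1m\sum_if(u_i)\Big)^2 .
\]
The $u_i$ have mean $\bar u=(1-\alpha_A^2)/\delta$. Fix $\eps>0$. Since $\varsigma$ is nondecreasing, there is $\rho_0>0$ with $f(\rho)\ge(1-\eps)\rho\sqrt{\min(\rho,\rho_0)}/c_0$ for all $\rho$. For large $\delta$, the function $\rho\sqrt{\min(\rho,\rho_0)}$ lies above the tangent of $\rho^{3/2}$ at $\bar u$. Hence $\alpha_A^2\ge(1-\eps)^2(1-\alpha_A^2)^3(c_0\delta)^{-2}$, and the claim follows. \qed

\end{document}
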